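\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathrm d}

\title{A short proof of exponential convergence of the Sinkhorn algorithm
for entropy martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
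We give a short, self-contained proof of the theorem of Kazeykina, Ren and Wang
that the martingale Sinkhorn iteration converges exponentially fast in relative
entropy for compactly supported marginals in strict convex order. The cost need
only be bounded and measurable. The terminal support need not be convex, provided
the relative interior of its convex hull contains the initial support. The main
step is a coercivity inequality for a single iterate, obtained by testing the
convex order on the upper envelope of the affine functions defined by the dual
potentials. It leads to two-sided bounds on the densities. A comparison of two
iterates then produces the optimizer and the rate at the same time.
\end{abstract}

\tableofcontents

\section{Introduction}

Martingale optimal transport goes back to the work on model-free option pricing in
\cite{BHP,GHT}. Its entropic version (EMOT) asks for the martingale coupling of two
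given laws that is closest to a reference measure in relative entropy. Dual
potentials for this problem were constructed on the line in \cite{NW}, and for
compactly supported marginals in any dimension in \cite{CMS}.

A Sinkhorn algorithm for EMOT was proposed in \cite{DeMarch}. Its exponential
convergence on the line is proved in \cite{CCRW}, given a martingale coupling with
bounded log-density. As \cite{Carlier,EL} show, the rate of such an algorithm can be
derived from strong convexity once the log-densities of the iterates are known to
stay bounded. Under a martingale constraint, that bound is the main difficulty.

Our starting point is the paper of Kazeykina, Ren and Wang \cite{KRW}, who prove
exponential convergence in any dimension. They bound the terminal potentials by a
blow-up argument along record times, which follows two consecutive updates in a
common affine gauge and uses small-ball estimates. They next prove Lipschitz
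estimates for all three potentials, extract a limit to obtain the optimizer, and
compare the iterates with it through a stability theorem. More recently, Bifronte,
Ley and Sylvestre \cite{BLS} treated bounded costs and non-convex supports for a
different algorithm, in which the martingale multiplier is updated by a gradient
step. Their bounds start from an $L^1$ estimate that rests on the constraint
qualification theory of \cite{CMS}, and so on Strassen's theorem and an
approximation by finite-entropy couplings.

We reprove the theorem of \cite{KRW} as follows. The logarithm of the density of an
iterate with respect to the reference measure is $\ell_x(y)-\psi(y)$, with each
$\ell_x$ affine. Let $T$ be the diameter of the family $(\ell_x)$ and let
$u=\sup_x\ell_x$. With $\Phi$ the dual functional, which decreases along the
iteration, we show that
\[
2\delta T-C\;\le\;\int u\,\dd(\nu-\mu)\;\le\;\Phi+C+(d+1)\log(1+2T)
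\]
for fixed constants $\delta>0$ and $C$. This bounds $T$, and then the densities. The
inequality concerns one iterate, and none of its terms depends on a gauge. We then
apply a stability estimate to two iterates, rather than to an iterate and the
optimizer. The densities turn out to form a Cauchy sequence, and the same estimate
gives the rate. No regularity or compactness of the potentials is needed, nor any
prior knowledge of the optimizer or even of a feasible coupling.

Several ingredients are borrowed. From \cite{KRW} we keep the entropy identities,
the idea of playing strict convex order against the decrease of $\Phi$, and the
cancellation behind the stability estimate. The route from stability to a rate is
credited there to \cite{CCGT}. Envelopes of the affine functions $\ell_x$ are a
standard tool in unregularized martingale duality \cite[Section~5]{BNT}. Compactness
of a class of normalized convex functions is used in \cite[Theorem~2.9]{CMS} and in
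\cite{KRW}. Bounding the integral of a supremum of densities by a covering number is
familiar from universal coding; see \cite{CBL}. Our contribution is the two-sided
estimate above and the shorter proof built on it. The only outside results we use
are textbook ones, such as the Arzel\`a--Ascoli theorem and the inequalities of
Jensen and Pinsker.

Section~\ref{sec:main} contains the statements. Section~\ref{sec:identities} checks
that the iteration is well defined and records two entropy relations. The uniform
bounds are proved in Section~\ref{sec:uniform}, stability in
Section~\ref{sec:stability}, and the rate in Section~\ref{sec:rate}. The appendix,
which the proof of the rate does not use, recovers the other main results of
\cite{KRW}.

\section{Main results}\label{sec:main}

We set up the problem and the algorithm, and then state the results on the density
bounds, the optimizer and the rate.

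Let $\mu,\nu$ be Borel probability measures on $\R^d$ with supports $\X,\Y$, and let
$K$ be the convex hull of $\Y$. Write $\M(\mu,\nu)$ for the set of couplings $\pi$ of
$\mu$ and $\nu$ such that $\int\zeta(x)\cdot(y-x)\,\dd\pi=0$ for all bounded Borel
$\zeta:\R^d\to\R^d$. The relative entropy is
$H(\gamma\mid\pi)=\int\log(\dd\gamma/\dd\pi)\,\dd\gamma$ if $\gamma\ll\pi$, and
$+\infty$ otherwise. Given a probability measure $R=e^{-c}\,\mu\otimes\nu$, the EMOT
problem reads
\begin{equation}\label{eq:emot}
\inf_{\pi\in\M(\mu,\nu)}H(\pi\mid R).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}[Supports, cost and convex order]\label{ass}
\leavevmode
\begin{enumerate}
\item $\X$ and $\Y$ are compact, and $\X$ lies in the relative interior of $K$.
\item $c:\X\times\Y\to\R$ is Borel and $C_c:=\sup|c|<\infty$.
\item Every continuous convex $u:K\to\R$ satisfies $\int u\,\dd(\nu-\mu)\ge0$, with
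equality exactly when $u$ is affine.
\end{enumerate}
\end{assumption}

The setting of \cite{KRW} is the special case in which $\Y=K$ and $c$ is uniformly
Lipschitz in each variable.

\begin{definition}[The iteration]\label{def:iteration}
Start from $\psi^0=0$. For $n\ge0$, determine $h^{n+1}:\X\to\R^d$,
$\varphi^{n+1}:\X\to\R$ and $\psi^{n+1}:\Y\to\R$, in this order, from
\begin{align}
0&=\int(y-x)\,e^{-\psi^n(y)-h^{n+1}(x)\cdot(y-x)-c(x,y)}\,\nu(\dd y),\label{eq:h}\\
\varphi^{n+1}(x)&=\log\int e^{-\psi^n(y)-h^{n+1}(x)\cdot(y-x)-c(x,y)}\,\nu(\dd y),
\label{eq:phi}\\
\psi^{n+1}(y)&=\log\int e^{-\varphi^{n+1}(x)-h^{n+1}(x)\cdot(y-x)-c(x,y)}\,\mu(\dd x).
\label{eq:psi}
\end{align}
Put $\ell^n_x(y):=-\varphi^{n+1}(x)-h^{n+1}(x)\cdot(y-x)$ and
\[
p_n(x,y):=e^{\ell^n_x(y)-\psi^n(y)-c(x,y)},\qquad
r_n(y):=\int p_n(x,y)\,\mu(\dd x),\qquad
\pi_n:=p_n\,\mu\otimes\nu .
\]
The measure $\pi_n$ is the martingale half-step denoted by $\pi^{n+1,n}$ in
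\cite{KRW}.
\end{definition}

\begin{remark}[Reduction to full dimension]\label{rem:dimension}
Both marginals live on the affine hull of $K$, and a component of $h^{n+1}$
orthogonal to this space has no effect. We therefore take it as the ambient space.
If it is a point, there is nothing to prove. So we assume that $K$ has nonempty
interior in $\R^d$, $d\ge1$, and fix $\rho>0$ such that
$\overline B(x,\rho)\subset K$ for all $x\in\X$.
\end{remark}

Most of the work goes into the first theorem.

\begin{theorem}[Uniform density bounds]\label{thm:bounds}
The iteration is well defined, and there is $M\ge1$, depending only on $\mu$, $\nu$
and $C_c$, such that $M^{-1}\le p_n\le M$ on $\X\times\Y$ for all $n\ge0$.
\end{theorem}

The optimizer is obtained as the limit of the whole sequence $(\pi_n)$.

\begin{theorem}[The optimizer]\label{thm:optimizer}
\leavevmode
\begin{enumerate}
\item Problem \eqref{eq:emot} has a unique minimizer $\pi^\star$, and
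$H(\pi^\star\mid R)<\infty$.
\item There are bounded Borel $\varphi^\star,\psi^\star,h^\star$ with
$\dd\pi^\star/\dd R=e^{-\varphi^\star(x)-\psi^\star(y)-h^\star(x)\cdot(y-x)}$.
They can be chosen Lipschitz if $c$ is uniformly Lipschitz in each variable.
\end{enumerate}
\end{theorem}

The last statement contains the main theorem of \cite{KRW}, Theorem~2.10 there.

\begin{theorem}[Exponential rate]\label{thm:rate}
With $\alpha:=1-1/(2M^2)\in(0,1)$,
\[
H(\pi^\star\mid\pi_n)\le\alpha^nH(\pi^\star\mid\pi_0),\qquad n\ge0.
\]
\end{theorem}

\section{Well-posedness and entropy identities}\label{sec:identities}

We treat \eqref{eq:h} and \eqref{eq:phi} as one operation, multiplication by the
exponential of an affine function. Let $\|\cdot\|$ be the supremum norm on $K$, and
let $\A$ be the $(d+1)$-dimensional space of affine functions on $K$.

\begin{lemma}[Affine tilting]\label{lem:tilt}
Let $f:\X\times\Y\to[-B,B]$ be Borel. For each $x\in\X$ there is a unique
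$a_x\in\A$ such that $e^{f(x,\cdot)+a_x}\nu$ has mass one and barycenter $x$. The map
$x\mapsto a_x$ is Borel, and $\|a_x\|\le L(B)$ for a constant $L(B)$ depending only
on $B,\mu,\nu$.
\end{lemma}

\begin{proof}
The requirement says that $a_x$ is a critical point of the smooth function
\[
F_x(a):=\int e^{f(x,y)+a(y)}\,\nu(\dd y)-a(x),\qquad a\in\A .
\]
This function is strictly convex, since an affine function that vanishes
$\nu$-almost everywhere vanishes on $K$. If $a\ne0$ and $\int a^+\dd\nu=0$, then
$a\le0$ on $K$, and so $a<0$ in the interior of $K$. Hence the continuous function
$\max\{-a(x),\int a^+\dd\nu\}$ has a positive minimum $\theta$ on the compact set
$\{\|a\|=1\}\times\X$. By homogeneity, $e^t\ge(t^+)^2/2$ and Jensen's inequality,
\[
F_x(a)\ge\min\bigl\{\theta\|a\|,\ \tfrac12e^{-B}\theta^2\|a\|^2-\|a\|\bigr\}.
\]
As $F_x(0)\le e^B$, there is a unique critical point, the minimizer, and its norm is
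bounded in terms of $B$ and $\theta$. Finally, for compact $E\subset\A$ we have
$a_x\in E$ if and only if $\inf_EF_x=\inf_\A F_x$. Both infima can be taken over
countable dense subsets, so they are Borel in $x$.
\end{proof}

Equations \eqref{eq:h} and \eqref{eq:phi} say precisely that $\ell^n_x=a_x$ for
$f=-\psi^n-c$. Equivalently,
\begin{equation}\label{eq:mart}
\int a(y)\,p_n(x,y)\,\nu(\dd y)=a(x)\qquad\text{for all }a\in\A,\ x\in\X .
\end{equation}
Equation \eqref{eq:psi} says that $\psi^{n+1}=\psi^n+\log r_n$. By induction, the
potentials are uniquely defined at every point, Borel, and bounded for each $n$.
Imposing the updates only almost everywhere, as in \cite{KRW}, gives the same
measures $\pi_n$. Note also that
\begin{equation}\label{eq:step}
p_{n+1}(x,y)=\frac{p_n(x,y)}{r_n(y)}\,e^{(\ell^{n+1}_x-\ell^n_x)(y)} .
\end{equation}

As in \cite{KRW}, we measure progress by the dual functional
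\[
\Phi_n:=\int\psi^n\,\dd\nu-\int\ell^n_x(x)\,\mu(\dd x).
\]

\begin{lemma}[Entropy relations]\label{lem:entropy}
For all $n\ge0$ and $\gamma\in\M(\mu,\nu)$,
\begin{gather}
H(\gamma\mid\pi_n)=H(\gamma\mid R)+\Phi_n,\label{eq:gap}\\
\Phi_n-\Phi_{n+1}\ge\int(r_n-1-\log r_n)\,\dd\nu\ge0.\label{eq:decrease}
\end{gather}
\end{lemma}

\begin{proof}
The function $\log(\dd R/\dd\pi_n)=\psi^n(y)-\ell^n_x(y)$ is bounded and has
$\gamma$-integral $\Phi_n$. This gives \eqref{eq:gap}. Next, $p_n/r_n$ is a
probability density for $\mu\otimes\nu$, and by \eqref{eq:step} and \eqref{eq:mart},
\[
0\le H\Bigl(\pi_{n+1}\Bigm|\frac{p_n}{r_n}\,\mu\otimes\nu\Bigr)
=\int(\ell^{n+1}_x-\ell^n_x)(x)\,\mu(\dd x)
=\Phi_n-\Phi_{n+1}+\int\log r_n\,\dd\nu .
\]
Since $\int r_n\,\dd\nu=1$ and $\log t\le t-1$, this proves \eqref{eq:decrease}.
\end{proof}

\section{Uniform estimates}\label{sec:uniform}

The aim of this section is to control the diameter
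\[
T_n:=\sup_{x,x'\in\X}\|\ell^n_x-\ell^n_{x'}\|<\infty
\]
by $\Phi_n$. We first attach two constants to the marginals. If $b\in\A$ is
nonnegative on $K$ and $x\in\X$, then $\rho|\nabla b|\le b(x)$, because
$\overline B(x,\rho)\subset K$. With $\kappa:=1+\operatorname{diam}(K)/\rho$, it
follows that
\begin{equation}\label{eq:kappa}
0\le b\le\kappa\,b(x)\quad\text{on }K.
\end{equation}
Next, let $\mathcal U$ be the set of convex, $\rho^{-1}$-Lipschitz functions $v$ on
$K$ with $\|v\|\le1$ and $\inf_{a\in\A}\|v-a\|\ge1/(4\kappa)$. It is compact in
$C(K)$ by the Arzel\`a--Ascoli theorem, and it contains no affine function. By
Assumption~\ref{ass}(3), there is $\delta>0$ such that
\begin{equation}\label{eq:delta}
\int v\,\dd(\nu-\mu)\ge2\delta\qquad\text{for all }v\in\mathcal U .
\end{equation}

\begin{proposition}[Coercivity]\label{prop:coercive}
There is $C\ge0$, depending only on $\mu$, $\nu$ and $C_c$, such that
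$\delta T_n\le\Phi_n+C$ for all $n\ge0$.
\end{proposition}

\begin{proof}
Fix $n$ and drop it from the notation. The envelope $u:=\sup_{x\in\X}\ell_x$ is
convex and Lipschitz on $K$. We estimate $\int u\,\dd(\nu-\mu)$ from both sides.

\emph{Upper bound.}
Choose a maximal family $\ell_{x_1},\dots,\ell_{x_N}$ with mutual distances greater
than $1$. For any such family, the balls of radius $1/2$ around its members are
disjoint and lie in a ball of $\A$ of radius $T+1/2$. Comparing volumes gives
$N\le(1+2T)^{d+1}$. By maximality $u\le1+\max_i\ell_{x_i}$, so
\[
e^{u-\psi}\le e^{1+C_c}\sum_{i=1}^Np(x_i,\cdot)\quad\text{on }\Y.
\]
Each $p(x_i,\cdot)$ has $\nu$-integral one, and Jensen's inequality yields
$\int(u-\psi)\,\dd\nu\le1+C_c+\log N$. Since $u(x)\ge\ell_x(x)$,
\begin{equation}\label{eq:upper}
\int u\,\dd(\nu-\mu)\le\Phi+1+C_c+(d+1)\log(1+2T).
\end{equation}

\emph{Lower bound.}
For $x,x'\in\X$ we have $e^{\ell_{x'}-\ell_x}p(x,\cdot)\le e^{2C_c}p(x',\cdot)$. By
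\eqref{eq:mart} and Jensen's inequality,
\[
\ell_{x'}(x)-\ell_x(x)=\int(\ell_{x'}-\ell_x)\,p(x,\cdot)\,\dd\nu
\le\log\int e^{\ell_{x'}-\ell_x}p(x,\cdot)\,\dd\nu\le2C_c .
\]
Thus $u(x)\le\ell_x(x)+2C_c$: the function $\ell_x$ almost touches $u$ at $x$.

Take any $a\in\A$ and put $\eta:=\|u-a\|$. For each $x\in\X$, the affine function
$a+\eta-\ell_x\ge u-\ell_x$ is nonnegative on $K$, and its value at $x$ is at most
$2\eta+2C_c$. By \eqref{eq:kappa}, it takes values in $[0,2\kappa(\eta+C_c)]$.
Subtracting two of these functions gives
\begin{equation}\label{eq:nonaffine}
T\le2\kappa\bigl(\|u-a\|+C_c\bigr)\qquad\text{for all }a\in\A .
\end{equation}

Suppose that $T>4\kappa C_c$, and let $v:=(u-\ell_{x_1})/T$. This is a supremum of
affine functions of norm at most one, and each of them is $\rho^{-1}$-Lipschitz
because $K$ contains a ball of radius $\rho$. By \eqref{eq:nonaffine}, the distance
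from $v$ to $\A$ is at least $1/(4\kappa)$. So $v\in\mathcal U$, and
\eqref{eq:delta} gives $\int u\,\dd(\nu-\mu)=T\int v\,\dd(\nu-\mu)\ge2\delta T$. If
$T\le4\kappa C_c$, we use only $\int u\,\dd(\nu-\mu)\ge0$. In both cases,
\begin{equation}\label{eq:lower}
\int u\,\dd(\nu-\mu)\ge2\delta\,(T-4\kappa C_c).
\end{equation}
The claim follows from \eqref{eq:upper} and \eqref{eq:lower}, since
$(d+1)\log(1+2t)-\delta t$ is bounded above on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Lemmas~\ref{lem:entropy} and~\ref{lem:tilt} give $\Phi_n\le\Phi_0\le L(C_c)$. By
Proposition~\ref{prop:coercive},
\[
\Bigl|\log\frac{p_n(x',y)}{p_n(x,y)}\Bigr|\le T_n+2C_c
\le B:=\frac{L(C_c)+C}{\delta}+2C_c .
\]
Averaging the ratio over $x'$ with respect to $\mu$ shows that
$|\log(p_n/r_n)|\le B$. By \eqref{eq:step} and \eqref{eq:mart}, $p_{n+1}$ is the
density $e^{f+a_x}$ that Lemma~\ref{lem:tilt} associates with $f=\log(p_n/r_n)$.
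Likewise, $p_0$ is associated with $f=-c$, and $|c|\le B$. Hence
$M:=e^{B+L(B)}$ has the required property.
\end{proof}

\section{A stability estimate}\label{sec:stability}

We now show that two iterates are close whenever their terminal marginals are. The
argument is a short form of the one in \cite[Theorem~5.2]{KRW}. We write
$\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of
$L^2(\mu\otimes\nu)$, also for functions of $y$ alone.

\begin{lemma}[Comparison of two iterates]\label{lem:stability}
For $k,n\ge0$, the quantity $J:=H(\pi_k\mid\pi_n)+H(\pi_n\mid\pi_k)$ satisfies
\[
M^{-1}\|p_k-p_n\|_2^2\le J\le M\|r_k-r_n\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $w:=\log(p_k/p_n)$, so that $J=\langle w,p_k-p_n\rangle$. By the mean value
theorem and Theorem~\ref{thm:bounds}, $p_k-p_n=\xi w$ with $M^{-1}\le\xi\le M$.
Therefore $\|p_k-p_n\|_2^2\le MJ$ and $\|w\|_2^2\le MJ$.

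Put $\bar w(y):=\int w(x,y)\,\mu(\dd x)$. For each $x$ the function
$w(x,\cdot)-\bar w$ is affine, because the term $\psi^n-\psi^k$ cancels. So
\eqref{eq:mart} gives $\langle w-\bar w,p_k-p_n\rangle=0$, and
\[
J=\langle\bar w,p_k-p_n\rangle=\langle\bar w,r_k-r_n\rangle
\le\|w\|_2\,\|r_k-r_n\|_2\le\sqrt{MJ}\,\|r_k-r_n\|_2 .\qedhere
\]
\end{proof}

\section{Exponential convergence}\label{sec:rate}

It remains to let $k$ tend to infinity in Lemma~\ref{lem:stability}.

\begin{proof}[Proof of Theorems~\ref{thm:optimizer}(1) and~\ref{thm:rate}]
\emph{The limit.}
For $0<t\le M$ we have $t-1-\log t=\int_1^t\frac{s-1}{s}\,\dd s\ge(t-1)^2/(2M)$.
Since $r_n\le M$, \eqref{eq:decrease} gives
\begin{equation}\label{eq:marginal}
\|r_n-1\|_2^2\le2M(\Phi_n-\Phi_{n+1}).
\end{equation}
The sequence $(\Phi_n)$ is nonincreasing, and it is bounded below by
Proposition~\ref{prop:coercive}. Hence $r_n\to1$ in $L^2$. By
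Lemma~\ref{lem:stability}, $(p_n)$ is a Cauchy sequence in $L^2$. Let $p^\star$ be
its limit, with values in $[M^{-1},M]$, and set $\pi^\star:=p^\star\mu\otimes\nu$.
The marginal and martingale constraints are tested against bounded functions, so
\eqref{eq:mart} and $r_n\to1$ give $\pi^\star\in\M(\mu,\nu)$. Also
$H(\pi^\star\mid R)<\infty$, as $p^\star$ and $c$ are bounded.

\emph{The rate.}
Let $E_n:=H(\pi^\star\mid\pi_n)$. Since $t\log t$ is Lipschitz on $[M^{-1},M]$ and
$\log p_n$ is bounded, $H(\pi_k\mid\pi_n)\to E_n$ as $k\to\infty$. Using
Lemma~\ref{lem:stability}, \eqref{eq:marginal} and \eqref{eq:gap} in turn,
\[
E_n\le M\|r_n-1\|_2^2\le2M^2(\Phi_n-\Phi_{n+1})=2M^2(E_n-E_{n+1}).
\]
Thus $E_{n+1}\le\alpha E_n$ for all $n\ge0$, and so $E_n\le\alpha^nE_0$.

\emph{Optimality.}
Let $\gamma\in\M(\mu,\nu)$ and let $S$ be a Borel set. By \eqref{eq:gap} and
Pinsker's inequality,
\[
H(\gamma\mid R)-H(\pi^\star\mid R)=H(\gamma\mid\pi_n)-E_n
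\ge2|\gamma(S)-\pi_n(S)|^2-E_n .
\]
The right-hand side tends to $2|\gamma(S)-\pi^\star(S)|^2$. As $S$ is arbitrary,
$\pi^\star$ is the unique minimizer of \eqref{eq:emot}.
\end{proof}

\appendix

\section{Auxiliary proofs}

Here we read off the potentials of the optimizer from its density.

\begin{proof}[Proof of Theorem~\ref{thm:optimizer}(2)]
\emph{Representation.}
The functions $z_n:=\log p_n+c$ converge in $L^2$ to the bounded function
$z:=\log p^\star+c$. Let a bar denote integration in $x$ against $\mu$. Each
$z_n-\bar z_n$ lies in $L^2(\mu;\A)$, which is a closed subspace of
$L^2(\mu\otimes\nu)$. Hence $z=\ell_x(y)-\psi^\star(y)$ almost everywhere, with
$\ell_x\in\A$ and with $\psi^\star:=-\bar z$ bounded.

Since $\pi^\star\in\M(\mu,\nu)$, for $\mu$-almost every $x$ the function $\ell_x$ is
the $a_x$ of Lemma~\ref{lem:tilt} for $f=-\psi^\star-c$. Redefine $\ell_x:=a_x$ for
all $x\in\X$, which makes $x\mapsto\ell_x$ bounded. The terminal marginal constraint
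gives
\begin{equation}\label{eq:psistar}
\psi^\star(y)=\log\int e^{\ell_x(y)-c(x,y)}\,\mu(\dd x)
\end{equation}
for $\nu$-almost every $y$, and we redefine $\psi^\star$ by this formula on all of
$\Y$. The version $p^\star=e^{\ell_x-\psi^\star-c}$ is then bounded above and away
from zero, and it satisfies \eqref{eq:mart} for every $x$. Take
$\varphi^\star(x):=-\ell_x(x)$ and $h^\star(x):=-\nabla\ell_x$.

\emph{Regularity.}
Let $c$ be uniformly Lipschitz in each variable. Then $\psi^\star$ is Lipschitz by
\eqref{eq:psistar}. For $x,x'\in\X$, put $a:=\ell_x-\ell_{x'}$ and
$\Delta:=c(x,\cdot)-c(x',\cdot)$. We have
$p^\star(x,\cdot)-p^\star(x',\cdot)=\xi\,(a-\Delta)$, where $\xi$ lies between two
positive constants independent of $x,x'$. Multiply by $a$, integrate, and use
\eqref{eq:mart}:
\[
\int\xi a^2\,\dd\nu=a(x)-a(x')+\int\xi a\Delta\,\dd\nu\le C'\|a\|\,|x-x'|,
\]
with $C'$ independent of $x,x'$. The $L^2(\nu)$ norm and $\|\cdot\|$ are equivalent
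on $\A$. Thus $x\mapsto\ell_x$ is Lipschitz, and so are $\varphi^\star$ and
$h^\star$.
\end{proof}

\begin{remark}[Bounds modulo affine functions and marginal convergence]
Theorems~2.7 and~2.8 of \cite{KRW} also follow. For any $x\in\X$,
Theorem~\ref{thm:bounds} gives $|\psi^n-\ell^n_x|\le\log M+C_c$ on $\Y$, which is
the first of them. For the second, the terminal marginal of $\pi_n$ has density
$r_n$, and the initial marginal of $(p_n/r_n)\,\mu\otimes\nu$ has density
$s_n:=\int(p_n/r_n)\,\dd\nu$. Both lie in $[M^{-2},M^2]$, and
$|s_n-1|\le M^2\|r_n-1\|_2\to0$. Hence the relative entropies between these
marginals and their targets tend to zero in both directions.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BHP}
Mathias Beiglb\"ock, Pierre Henry-Labord\`ere, and Friedrich Penkner.
\newblock Model-independent bounds for option prices---a mass transport approach.
\newblock \emph{Finance and Stochastics}, 17(3):477--501, 2013.

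\bibitem{BNT}
Mathias Beiglb\"ock, Marcel Nutz, and Nizar Touzi.
\newblock Complete duality for martingale optimal transport on the line.
\newblock \emph{The Annals of Probability}, 45(5):3038--3074, 2017.

\bibitem{BLS}
Giorgia Bifronte, Armand Ley, and Maxime Sylvestre.
\newblock On the linear convergence of SISTA for entropic martingale optimal
transport.
\newblock arXiv:2610.26504, 2026.

\bibitem{Carlier}
Guillaume Carlier.
\newblock On the linear convergence of the multimarginal Sinkhorn algorithm.
\newblock \emph{SIAM Journal on Optimization}, 32(2):786--794, 2022.

\bibitem{CMS}
Guillaume Carlier, Hugo Malamut, and Maxime Sylvestre.
\newblock Weak optimal transport with moment constraints: constraint qualification,
dual attainment and entropic regularization.
\newblock arXiv:2511.16211, 2025.

\bibitem{CBL}
Nicol\`o Cesa-Bianchi and G\'abor Lugosi.
\newblock Worst-case bounds for the logarithmic loss of predictors.
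\newblock \emph{Machine Learning}, 43(3):247--264, 2001.

\bibitem{CCRW}
Fan Chen, Giovanni Conforti, Zhenjie Ren, and Xiaozhen Wang.
\newblock Convergence of Sinkhorn's algorithm for entropic martingale optimal
transport problem.
\newblock \emph{Mathematics of Operations Research}, 2026. arXiv:2407.14186.

\bibitem{CCGT}
Alberto Chiarini, Giovanni Conforti, Giacomo Greco, and Luca Tamanini.
\newblock A semiconcavity approach to stability of entropic plans and exponential
convergence of Sinkhorn's algorithm.
\newblock arXiv:2412.09235, 2024.

\bibitem{DeMarch}
Hadrien De March.
\newblock Entropic approximation for multi-dimensional martingale optimal transport.
\newblock arXiv:1812.11104, 2018.

\bibitem{EL}
Stephan Eckstein and Aziz Lakhal.
\newblock Exponential convergence of general iterative proportional fitting
procedures.
\newblock \emph{SIAM Journal on Optimization}, 36(2):912--937, 2026.

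\bibitem{GHT}
Alfred Galichon, Pierre Henry-Labord\`ere, and Nizar Touzi.
\newblock A stochastic control approach to no-arbitrage bounds given marginals, with
an application to lookback options.
\newblock \emph{The Annals of Applied Probability}, 24(1):312--336, 2014.

\bibitem{KRW}
Anna Kazeykina, Zhenjie Ren, and Hecheng Wang.
\newblock Exponential convergence of Sinkhorn algorithm for entropy martingale
optimal transport.
\newblock arXiv:2609.18850, 2026.

\bibitem{NW}
Marcel Nutz and Johannes Wiesel.
\newblock On the martingale Schr\"odinger bridge between two distributions.
\newblock arXiv:2401.05209, 2024.

\end{thebibliography}
\end{document}
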